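# Learning Multiclass Linear Classifiers Under Massart Noise In Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Massart noise, each label may be replaced by another with an instance-dependent probability of at most $\eta<1/2$. With Gaussian features, the cost of recovering a binary linear classifier from such labels is well understood. For $k$ classes and error $\varepsilon$, known methods take time exponential in $k$ or $1/\varepsilon$. We show that time $d^{\mathrm{polylog}(k/\varepsilon)}$ suffices in dimension $d$ for every fixed $\eta<1/2$, with no assumption on the weights, the biases or the choice of wrong labels. We also show that statistical query algorithms need quasi-polynomial resources even when all biases are zero, a case that takes polynomial time for two classes.

**INTRODUCTION AND RELATED WORK**

Label errors rarely occur at a uniform rate. The bounded noise model (Massart & Nédélec, 2006) therefore lets the rate depend arbitrarily on the input. Under Gaussian features, halfspaces through the origin can be learned in this model in polynomial time (Diakonikolas et al., 2020). For general halfspaces the complexity is quasi-polynomial, with a statistical query lower bound of $d^{\Omega(\log(1/\varepsilon))}$ (Diakonikolas et al., 2022).

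Much less is known for several classes. Without distributional assumptions, even class-conditional noise on three labels can be hard for statistical queries (Diakonikolas et al., 2025b). This has directed attention to structured distributions, and to the Gaussian in particular. Polynomial regression (Kalai et al., 2008; Klivans et al., 2008) reaches error $\varepsilon$ there in time $d^{\mathrm{poly}(k/\varepsilon)}$. Diakonikolas et al. (2025a) approximate the optimal risk within a constant factor in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(k/\varepsilon)}$, and Diakonikolas et al. (2026) give polynomial-time approximation algorithms. These two works allow adversarial labels, but their approximation guarantees do not recover the classifier when the noise rate is constant.

To our knowledge, it has remained open whether recovery under Massart noise requires an exponential dependence on $k$ or $1/\varepsilon$. We show that it does not, and we determine the exponent of $d$ up to the power of a logarithm.

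**THEORETICAL ANALYSIS**

Features are drawn from the standard Gaussian measure $\gamma$ on $\mathbb R^d$. The target is
$$f(x)=\arg\max_{j\in[k]}\ \big(\langle w_j,x\rangle+b_j\big),$$
with ties going to the least index. It is *homogeneous* if all $b_j=0$. The observed label $y$ has conditional probabilities $\pi_j(x)=P(y=j\mid x)$. These are unknown and satisfy only
$$\pi_{f(x)}(x)\ge 1-\eta .$$
We write $\beta=1-2\eta>0$. The error of a classifier $\hat f$ is $\gamma(\hat f\ne f)$, which also bounds its excess risk on the noisy labels.

**Quasi-polynomial time suffices for any number of classes.**

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $k\ge2$, $\eta<1/2$ and $\varepsilon\in(0,1/2)$, it uses at most*
$$(2d)^{\,C(\log(k/\varepsilon)/\beta)^C}$$
*samples and operations, and with probability at least $9/10$ returns a classifier with error at most $\varepsilon$. The same bound holds for the cost of evaluating the classifier.*

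Appendix A.3 gives the algorithm and the proof. We count operations on real numbers and treat eigendecompositions as exact.

The algorithm predicts from the most frequent label in a Gaussian neighborhood of the input. A round neighborhood small enough to lie inside one class would make this frequency too expensive to estimate. We therefore start from a neighborhood of inverse polylogarithmic width and shrink it in only polylogarithmically many directions.

Two facts make this possible. First, the facets close to a typical point of a polytope have normals close to a subspace of polylogarithmic dimension (Lemma 3). This holds however thin the polytope is. Second, if a neighborhood comes too close to the boundary of its class, then moving it both ways along a suitable facet normal gives two neighborhoods with essentially disjoint sets of true labels (Lemma 4). Noise of rate below $1/2$ cannot hide this change, so the observed labels reveal a direction in which to shrink.

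**Quasi-polynomial cost is necessary even without biases.** A statistical query algorithm (Kearns, 1998) sees the data only through expectations of $[-1,1]$-valued functions, reported up to an additive tolerance.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for $1/c\le k\le d/2$ and $1/d\le\varepsilon\le c$. Suppose a statistical query algorithm learns every homogeneous target to error $\varepsilon$ with probability at least $2/3$, using tolerance*
$$\tau\ge d^{-c\log(1/\varepsilon)}+e^{-k^{1/4}}.$$
*Then it makes at least $2^{c\sqrt d}$ queries.*

Appendix A.4 gives the proof. It adapts the lower bound of Diakonikolas et al. (2022) for biased halfspaces, with the maximum of $k-1$ scores playing the role of the bias. For $k=\lfloor d/2\rfloor$ and $\varepsilon=1/d$, the resulting bound is $d^{\Omega(\log d)}$.

**CONCLUSION**

Under Gaussian features and Massart noise, multiclass linear classifiers can be recovered in quasi-polynomial time, and statistical query algorithms cannot do so in polynomial time. A gap remains in the power of the logarithm, which is one in Theorem 2 and a large constant in Theorem 1. Our learner is also improper: the classifier it returns need not be linear.

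## A Theory and proofs

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $g\sim\gamma$. Besides the usual Gaussian tail bounds, we use three facts.

1. For every set $E$ and vector $b$, $P(g+b\in E)\le e^{|b|^2/2}\gamma(E)^{1/2}$. This follows from Cauchy–Schwarz.
2. If $\mathcal K\subset\mathbb R^d\times\mathbb R$ is convex, then $\tau\mapsto\gamma\{x:(x,\tau)\in\mathcal K\}$ is log-concave (Prékopa, 1973).
3. A polynomial $q$ of degree at most $m$ satisfies $\|q\|_4\le3^{m/2}\|q\|_2$ under $\gamma$ (Nelson, 1973). By Hölder's inequality, $\|q\|_2\le3^m\|q\|_1$.

### A.1 The facets near a typical point

The first lemma is a Gaussian version of one step of the ellipsoid method (Shor, 1977).

**Lemma 1.** *Let $L\ge1$ and $\theta=1/(32\sqrt L)$. There are $\mu,s\in(0,1)$, depending only on $L$, with the following property. If $|v|=1$, $G\subset\{x:\langle v,x\rangle\ge-\theta\}$ and $\gamma(G)\ge e^{-L}$, then*
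$$P\big(\mu v+(I-(1-s)vv^\top)g\in G\big)\ge\Big(1+\frac1{128L}\Big)\gamma(G).$$

*Proof.* Put $B=4\sqrt L$, $\alpha=B^{-2}$, $s^2=1/(1+\alpha)$ and $\mu=\alpha B/(2+2\alpha)$. At a point with $\langle v,x\rangle=t$, the density of the new law relative to $\gamma$ is
$$\sqrt{1+\alpha}\,\exp\Big(\frac{\alpha t(B-t)}2-\frac{\alpha}{8(1+\alpha)}\Big).$$
For $t\in[-\theta,B]$ we have $t(B-t)\ge-0.13$. Since $\alpha\le1/16$, the logarithm of the density is then at least $(0.48-0.065-0.125)\alpha\ge\alpha/5$.

The part of $G$ with $t>B$ has measure at most $e^{-8L}\le(\alpha/20)\gamma(G)$. The probability in question is therefore at least $(1+\alpha/5)(1-\alpha/20)\gamma(G)\ge(1+\alpha/8)\gamma(G)$. ∎

**Lemma 2.** *Let $L\ge1$. Let $\mathcal P=\{x:h_j(x)\ge0\ \forall j\}$ be defined by at most $e^L$ affine functions with gradients $a_j\ne0$, and suppose $\gamma(\mathcal P)\ge2e^{-L}$. Put*
$$r=\lceil129L^2\rceil,\qquad M=3rL,\qquad W=48M^{3/2}/\theta^2 .$$
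*There is a subspace $V$ of dimension at most $r$ such that, on at least half of the measure of $\mathcal P$,*
$$\mathrm{dist}(a_j,V)\le W h_j(x)\quad\text{for all }j.\tag{1}$$

*Proof.* We first find a set of small but controlled measure on which a stronger inequality holds, and then apply log-concavity.

Put $\omega=\theta/(4\sqrt M)$ and $\rho=\sqrt{1-\omega^2}$. The function $z\mapsto P(\rho z+\omega g\in\mathcal P)$ has Gaussian mean $\gamma(\mathcal P)$. It is therefore at least $e^{-L}$ on a set $Z$ of measure at least $e^{-L}$.

For $z\in Z$, run the following procedure from $b=0$ and $A=I$. While some $j$ satisfies
$$h_j(\rho z+\omega b)<\theta\omega|A^\top a_j|,$$
take the least such $j$, set $v=A^\top a_j/|A^\top a_j|$, and update
$$b\gets b+\mu Av,\qquad A\gets A(I-(1-s)vv^\top).$$
Before an update, the set $G=\{x:\rho z+\omega(b+Ax)\in\mathcal P\}$ lies in $\{\langle v,x\rangle\ge-\theta\}$. By Lemma 1, the update multiplies its measure by at least $1+1/(128L)$. The procedure thus stops after at most $L(128L+1)\le r$ updates.

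Let $V$ be the span of the gradients used, and let $\Pi$ project onto $V^\perp$. By induction, $A$ is an invertible contraction that preserves $V$ and is the identity on $V^\perp$. Also $|b|\le r$. At termination we therefore have
$$h_j(\rho z+\omega b)\ge\theta\omega|\Pi a_j|\quad\text{for all }j.\tag{2}$$
The pair $(b,V)$ depends on $z$ only through the sequence of indices used. There are at most $(e^L+1)^r\le e^{2rL}$ such sequences. So for some fixed $(b,V)$, inequality (2) holds on a set of $z$ of measure at least $2e^{-M}$.

Discard those $z$ for which $|\langle\Pi a_j,z\rangle|>2\sqrt M|\Pi a_j|$ for some $j$. They have measure at most $2e^{L-2M}\le e^{-M}$. Since $1-\rho\le\omega^2$, for each remaining $z$ the point $z'=\rho z+\omega b+(1-\rho)\Pi z$ belongs to $\mathcal P_{\tau_0}$, where
$$\mathcal P_\tau=\{x:h_j(x)\ge\tau|\Pi a_j|\ \forall j\},\qquad\tau_0=\theta\omega/2 .$$
When $z\sim\gamma$, the point $z'$ is Gaussian with mean $\omega b$, variance $\rho^2$ on $V$ and variance 1 on $V^\perp$. Its density is at most $\rho^{-r}$ times that of $g+\omega b$. As $\omega^2r^2<1/300$, Fact 1 gives $e^{-M}\le2\gamma(\mathcal P_{\tau_0})^{1/2}$. Hence $\gamma(\mathcal P_{\tau_0})\ge e^{-3M}$.

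Finally, $1/W=\tau_0/(6M)$, so Fact 2 gives
$$\gamma(\mathcal P_{1/W})\ge\gamma(\mathcal P)^{1-1/(6M)}e^{-1/2}\ge\gamma(\mathcal P)/2 .\qquad∎$$

**Lemma 3.** *Let $k\ge2$ and $\delta\in(0,1/2)$. There are $r,W\ge1$, both bounded by a polynomial in $\log(k/\delta)$, with the following property. If $\mathcal P$ is defined by at most $k$ nonconstant affine inequalities $h_j\ge0$, then every $x\in\mathcal P$ outside a set of measure $\delta$ satisfies (1) for some subspace $V=V(x)$ of dimension at most $r$.*

*Proof.* Put $J=\lceil\log_2(2/\delta)\rceil$ and $L=\log(4k^J/\delta)$, and take $r,W$ from Lemma 2. Call a set of the form $\{\alpha_j\le h_j\le\alpha_j'\ \forall j\}$, with $0\le\alpha_j\le\alpha_j'\le\infty$, a *box*. A box is defined by at most $2k\le e^L$ inequalities.

Start with the box $\mathcal P$ and process boxes for $J$ generations. Discard any box of measure below $2e^{-L}$, and apply Lemma 2 to any other. Since $h_j\ge h_j-\alpha_j$, at least half of that box satisfies (1) for the original functions. Divide its remaining points according to the first index at which (1) fails. Up to null sets, this gives at most $k$ boxes for the next generation.

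At most $k^J$ boxes are processed, so the discarded measure is at most $\delta/2$. The measure left after $J$ generations is at most $2^{-J}\le\delta/2$. ∎

### A.2 Local label statistics

Call a class *live* if $f$ outputs it somewhere. Distinct live classes have different weight vectors. For live $i,j$, write
$$a_{ij}=w_i-w_j,\qquad h_{ij}(x)=\langle a_{ij},x\rangle+b_i-b_j .$$
Whenever these symbols appear, both indices are live. Define
$$\lambda=1+\sqrt{2\log(16k/\beta)},\qquad K=5\lambda^2,\qquad\kappa=\frac{\beta}{32K\lambda}.$$
With probability at least $1-\beta/8$, any $k$ standard normal variables all lie in $[1-\lambda,\lambda-1]$.

A neighborhood is described by a positive definite matrix $\Sigma\preceq\sigma^2I$, where $\sigma\le1/(4K)$. Put
$$S=\Sigma^{1/2},\qquad R=(I-\Sigma)^{1/2},\qquad R'=(I-25\lambda^2\Sigma)^{1/2}.$$
The local frequency and local first moment of label $j$ are
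$$p_j(z)=\mathbb E\,\pi_j(Rz+Sg),\qquad c_j(z)=\mathbb E\,[g\,\pi_j(Rz+Sg)].$$
If $e_j$ is a unit vector in the direction of $c_j(z)$, then
$$\sum_j|c_j(z)|\le\mathbb E\max_j\langle e_j,g\rangle\le\sqrt{2\log k}\le\lambda.\tag{3}$$

We say that $\Sigma$ *resolves* $x$ if $h_{ij}(x)\ge K|Sa_{ij}|$ for $i=f(x)$ and all $j$. We call $x$ *regular* for $\Sigma$ if, for all $i,j$,
$$|\langle a_{ij},(I-R)x\rangle|\le|Sa_{ij}|\quad\text{and}\quad|\langle a_{ij},(I-RR')x\rangle|\le|Sa_{ij}|.$$
Both $I-R$ and $I-RR'$ commute with $\Sigma$ and lie between $0$ and $26\lambda^2\Sigma$. The inner products above thus have standard deviation at most $26\lambda^2\sigma|Sa_{ij}|$, and
$$\gamma(x\text{ is not regular})\le4k^2\exp\Big(-\frac1{2(26\lambda^2\sigma)^2}\Big).\tag{4}$$

We first show that unresolved points make a useful direction visible. For $l\neq i$, let $U_{il}$ be the set of regular unresolved points $x$ with $f(x)=i$ for which $l$ is the least maximizer of $K|Sa_{ij}|-h_{ij}(x)$ over $j$. Put $v_{il}=-Sa_{il}/|Sa_{il}|$.

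**Lemma 4.** *Let $E_{il}$ be the set of $z$ at which some label $j$ satisfies*
$$|\langle v_{il},c_j(z)\rangle|\ge\kappa|c_j(z)|+\kappa/k .$$
*Then $\gamma(E_{il})\ge\kappa^2\gamma(U_{il})^2$.*

*Proof.* Fix $x\in U_{il}$. Write $v=v_{il}$, $n_j=|Sa_{ij}|$, $m_j=h_{ij}(x)\ge0$ and $\Gamma=Kn_l-m_l>0$. Consider any two points
$$x_\pm=x\pm2KSv+e_\pm,\qquad\text{where }|\langle a_{ij},e_\pm\rangle|\le\lambda n_j\text{ for all }j.$$
We claim that $f(x_+)\ne f(x_-)$. If both were equal to $j$, we would have $h_{ij}(x_-)\le0$ and
$$h_{ij}(x_+)\le h_{il}(x_+)\le m_l-2Kn_l+\lambda n_l<-\Gamma .$$
But $K\ge2\lambda$ and the maximality of $l$ give
$$h_{ij}(x_+)+h_{ij}(x_-)\ge2m_j-2\lambda n_j\ge m_j-Kn_j\ge-\Gamma,$$
a contradiction. So the sets $J_+$ and $J_-$ of possible values of $f(x_+)$ and $f(x_-)$ are disjoint.

Let $w=R^{-1}Sv$. By regularity, $R(x\pm2Kw)+Sg$ has the form $x_\pm$ with probability at least $1-\beta/8$. The noise condition now gives
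$$\sum_{j\in J_+}p_j(x+2Kw)\ge1-\eta-\frac\beta8,\qquad\sum_{j\in J_+}p_j(x-2Kw)\le\eta+\frac\beta8 .$$
Differentiating the Gaussian density shows that $\frac{d}{dt}p_j(x+tw)=\langle v,c_j(x+tw)\rangle$. With $\psi(z)=\sum_j|\langle v,c_j(z)\rangle|$, we obtain
$$\frac1{4K}\int_{-2K}^{2K}\psi(x+tw)\,dt\ge\frac{\beta}{8K}=4\kappa\lambda .$$

The vector $w$ does not depend on $x$. Hence for some fixed $t$, the mean of $\psi(x+tw)$ over $U_{il}$ is at least $4\kappa\lambda$. By (3) we have $\psi\le\lambda$, so $\psi(x+tw)\ge2\kappa\lambda$ on a set of measure at least $2\kappa\gamma(U_{il})$. Since $|tw|\le4K\sigma\le1$, Fact 1 yields
$$\gamma\{\psi\ge2\kappa\lambda\}\ge\kappa^2\gamma(U_{il})^2 .$$
On this set, (3) gives $\psi(z)\ge\sum_j(\kappa|c_j(z)|+\kappa/k)$, so $z\in E_{il}$. ∎

Next we bound the number of times that such a direction can be needed.

**Lemma 5.** *Let $\dim V\le r$, $H>0$ and $\sigma W\le\kappa/(2K)$. Let $\Sigma_0=\sigma^2I$, and for $0\le t<T$ let*
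$$\Sigma_{t+1}=S_t(I-\tfrac12u_tu_t^\top)S_t,\qquad S_t=\Sigma_t^{1/2},\qquad|u_t|=1 .$$
*Suppose that for each such $t$ there is a vector $q$ with*
$$|q|\le H,\qquad\mathrm{dist}(q,V)\le W,\qquad|S_tq|\ge1/K,\qquad|\langle u_t,S_tq\rangle|\ge\kappa|S_tq| .$$
*Then $T\le32r\kappa^{-2}\log(1+K^2H^2)$.*

*Proof.* Let the columns of $B$ be an orthonormal basis of $V$, and put $G_t=I+K^2H^2B^\top\Sigma_tB$. Then $G_{t+1}=G_t-\frac12ww^\top$, where $w=KH\,B^\top S_tu_t$.

Write $q=B\alpha+e$ with $|\alpha|\le H$ and $|e|\le W$. We have $|S_te|\le\sigma W\le\frac\kappa2|S_tq|$. Therefore
$$|\langle w,\alpha\rangle|\ge\tfrac\kappa2KH|S_tq|,\qquad\alpha^\top G_t\alpha\le H^2+\tfrac94K^2H^2|S_tq|^2\le4K^2H^2|S_tq|^2 .$$
By Cauchy–Schwarz, $w^\top G_t^{-1}w\ge\kappa^2/16$. Hence $\det G_{t+1}\le(1-\kappa^2/32)\det G_t$. The claim follows from $\det G_0\le(1+K^2H^2)^r$ and $\det G_T\ge1$. ∎

The learner cannot tell directly which neighborhoods resolve a point. The next lemma gives a test that succeeds on those neighborhoods and is safe on all others. A *probe* of $x$ is the random point $x'=R'x+5\lambda Sg$. If $x\sim\gamma$, then $x'\sim\gamma$.

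**Lemma 6.** *Let $x$ be regular and $i=f(x)$.*

*(a) For each label $j\ne i$, with probability at least $1/3$ we have $p_j(x')\le\frac12-\frac{3\beta}8$.*

*(b) If $\Sigma$ resolves $x$, then with probability at least $7/8$ we have $p_i(x')\ge\frac12+\frac{3\beta}8$.*

*Proof.* Regularity gives
$$h_{ij}(Rx')\ge h_{ij}(x)-|Sa_{ij}|+5\lambda\langle SRa_{ij},g\rangle,$$
and we have $\frac12|Sa_{ij}|\le|SRa_{ij}|\le|Sa_{ij}|$. Let $g'$ be an independent copy of $g$.

For (a), a label that is not live has $p_j\le\eta$ everywhere. For live $j$, a standard normal variable exceeds $0.4$ with probability at least $1/3$, so with that probability $h_{ij}(Rx')\ge(\lambda-1)|Sa_{ij}|$. In this case $P(f(Rx'+Sg')=j)\le\beta/8$, and $p_j(x')\le\eta+\beta/8$.

For (b), with probability at least $1-\beta/8$ we have, for all $j$,
$$h_{ij}(Rx')\ge\big(K-1-5\lambda(\lambda-1)\big)|Sa_{ij}|\ge\lambda|Sa_{ij}| .$$
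In this case $P(f(Rx'+Sg')=i)\ge1-\beta/8$, and $p_i(x')\ge1-\eta-\beta/8$. ∎

Finally, we estimate the local statistics by the low-degree method (Linial et al., 1993).

**Lemma 7.** *Suppose that all eigenvalues of $\Sigma$ are at least $2^{-T}\sigma^2$ and that all but at most $T$ of them equal $\sigma^2$. For $\zeta\in(0,1)$, put*
$$D=2\log(4/\zeta),\qquad N_0=(d+1)^{D/\sigma^2}(1+2^TD/\sigma^2)^T .$$
*With $\lceil4N_0/\zeta\rceil$ samples and $\mathrm{poly}(d,N_0,1/\zeta)$ operations, we can compute polynomials $\hat p_j,\hat c_j$ such that*
$$\mathbb E\sum_j\big(\|\hat p_j-p_j\|_2^2+\|\hat c_j-c_j\|_2^2\big)\le\zeta .$$

*Proof.* Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1^2,\dots,\sigma_d^2$ and orthonormal Hermite polynomials $\mathsf H_\alpha$. Put $e(\alpha)=\sum_s\alpha_s\sigma_s^2$. For $F=\sum_\alpha F_\alpha\mathsf H_\alpha$, define
$$\mathcal TF(z)=\mathbb EF(Rz+Sg),\qquad\mathcal CF(z)=\mathbb E[gF(Rz+Sg)]=SR^{-1}\nabla\mathcal TF(z).$$
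The operator $\mathcal T$ multiplies $\mathsf H_\alpha$ by $\prod_s(1-\sigma_s^2)^{\alpha_s/2}$. Orthogonality gives
$$\|\mathcal TF\|_2^2+\|\mathcal CF\|_2^2\le\sum_\alpha F_\alpha^2\,e^{-e(\alpha)}(1+2e(\alpha))\le2\sum_\alpha F_\alpha^2\,e^{-e(\alpha)/2}.$$

At most $N_0$ indices have $e(\alpha)\le D$. For these, estimate the coefficient of $\pi_j$ by the mean of $\mathbf 1\{y=j\}\mathsf H_\alpha(x)$ over the $n_0$ samples. Set all other coefficients to zero, and apply $\mathcal T$ and $\mathcal C$ to the result. For each $\alpha$, the variances sum over $j$ to at most $1/n_0$. Since $\sum_j\|\pi_j\|_2^2\le1$, the expected error is at most $2N_0/n_0+2e^{-D/2}\le\zeta$. ∎

### A.3 Proof of Theorem 1

**Parameters.** Let $\varepsilon'=\varepsilon/70$, and take $r,W$ from Lemma 3 with $\delta=\varepsilon'/k$. Define, in this order,
$$H=\frac{k^2}{\varepsilon'},\qquad T=\big\lfloor32r\kappa^{-2}\log(1+K^2H^2)\big\rfloor+1,\qquad\xi=\frac{\varepsilon'}{2k^{2T}},$$
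$$n=\Big\lceil\frac{\log(1/\xi)}{\kappa^2\xi^2}\Big\rceil,\qquad N=(2nk)^T,\qquad m=\Big\lceil72\log\frac{kN}{\varepsilon'}\Big\rceil,$$
$$\zeta=\frac{\varepsilon'\kappa^2}{4k^2N(n+m)},\qquad\sigma=\min\Big\{\frac{\kappa}{2KW},\ \frac1{26\lambda^2\sqrt{2\log(4k^2N/\varepsilon')}}\Big\}.$$

**Training.** Grow a tree of depth $T$ whose nodes are matrices, starting from $\sigma^2I$. At each node $\Sigma$, do the following.

1. Compute $\hat p_j,\hat c_j$ by Lemma 7, using fresh samples.
2. If the depth is below $T$, draw $n$ fresh *anchors* $z\sim\gamma$. For every anchor $z$ and label $j$, create the child $S(I-\frac12uu^\top)S$, where $u=\hat c_j(z)/|\hat c_j(z)|$. If $\hat c_j(z)=0$, use any unit vector $u$.

Then draw and store independent vectors $g_1,\dots,g_m\sim\gamma$.

**Prediction.** On input $x$, each node forms the $m$ probes $R'x+5\lambda Sg_s$. The node *claims* label $j$ if $\hat p_j>1/2$ at three quarters of its probes or more. Output the least label claimed by any node, or label 1 if there is none.

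**Cost.** The tree has at most $N$ nodes. A child of $\Sigma$ lies between $\Sigma/2$ and $\Sigma$ and differs from $\Sigma$ by a matrix of rank one, so Lemma 7 applies at every node. Let $Q=\log(k/\varepsilon)/\beta$. In the order of their definitions, the quantities $T$, $\log N$, $m$, $\log(1/\zeta)$ and $1/\sigma$ are bounded by polynomials in $Q$. Hence $N_0\le(2d)^{\mathrm{poly}(Q)}$, which gives the stated cost.

**Designated nodes.** For the analysis, we single out a small subtree. The root is designated. At a designated node of depth below $T$, call a pair $(i,l)$ *heavy* if $\gamma(U_{il})\ge\xi$. For each heavy pair, designate one child whose direction satisfies $|\langle u,v_{il}\rangle|\ge\kappa$, if such a child exists.

There are at most $k^{2t}$ designated nodes at depth $t$. So there are at most $2k^{2T}$ combinations of a pair and a designated node of depth below $T$.

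**Failure events.** Draw $x\sim\gamma$ independently of training, and let $i=f(x)$. Each of the following events has probability at most $\varepsilon'$.

1. There is no subspace $V$ of dimension at most $r$ with $\mathrm{dist}(a_{ij},V)\le Wh_{ij}(x)$ for all $j$. This follows by applying Lemma 3 to each live class.
2. Some $j\ne i$ has $|a_{ij}|>Hh_{ij}(x)$. For each of the at most $k^2$ pairs, $h_{ij}(x)/|a_{ij}|$ is normal with variance one, so it lies in $[-1/H,1/H]$ with probability at most $1/H$.
3. The point $x$ is not regular at some node. This follows from (4).
4. At an anchor or probe of some node, one of that node's estimates $\hat p_j,\hat c_j$ has error above $\kappa/(2k)$. Given the node's matrix, each such point has law $\gamma$ and is independent of the node's samples. The bound follows from Lemma 7 and Markov's inequality.
5. At some node where $x$ is regular, either the event of Lemma 6(a) holds on at most a quarter of the probes for some $j\ne i$, or the node resolves $x$ and the event of Lemma 6(b) holds on fewer than three quarters. Hoeffding's inequality bounds the probability by $kNe^{-m/72}$.
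6. At some designated node of depth below $T$, the point $x$ belongs to $U_{il}$ for a pair that is not heavy. The probability is at most $2k^{2T}\xi$.
7. At some designated node of depth below $T$, a heavy pair has no anchor in its set from Lemma 4. By that lemma, each heavy pair fails with conditional probability at most $e^{-n\kappa^2\xi^2}\le\xi$.

**Correctness.** Suppose that none of these events occurs. Consider a designated node of depth below $T$ that does not resolve $x$. Then $x\in U_{il}$ for a heavy pair, and some anchor $z$ lies in $E_{il}$. For the label $j$ in the definition of $E_{il}$,
$$|\langle v_{il},\hat c_j(z)\rangle|\ge\kappa|c_j(z)|+\frac\kappa{2k}>\kappa|\hat c_j(z)| .$$
So this pair has a designated child.

The step to that child satisfies the hypotheses of Lemma 5 with $q=a_{il}/h_{il}(x)$. Indeed, $\mathrm{dist}(q,V)\le W$ and $|q|\le H$ because events 1 and 2 do not occur, and $|Sq|>1/K$ because $x\in U_{il}$. By Lemma 5 and the choice of $T$, we cannot take $T$ such steps from the root. Hence some node resolves $x$.

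Since events 4 and 5 do not occur and $\kappa/(2k)<3\beta/8$, that node claims $i$, and no node claims any other label. The prediction is therefore $f(x)$.

The expected error is at most $7\varepsilon'=\varepsilon/10$, and Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 2

We use the hidden-direction method (Diakonikolas et al., 2017) with the counting argument of Szörényi (2009). By taking $c$ small, we may assume that $k$ and $1/\varepsilon$ are large in terms of $\eta$.

**Targets.** Write $x=(u,z)\in\mathbb R^{k-1}\times\mathbb R^{d-k+1}$, and let $s$ be a standard normal variable. Choose $t\ge1$ with $P(2t<s\le2t+1)=10\varepsilon$, so that $t^2=\Theta(\log(1/\varepsilon))$. Put
$$J(u)=\arg\max_ju_j,\qquad\vartheta(u)=\frac{t\max_ju_j}{\sqrt{\log k}} .$$
For a unit vector $v$, let $f_v(x)=k$ if $\langle v,z\rangle>\vartheta(u)$, and $f_v(x)=J(u)$ otherwise. This is a homogeneous linear classifier. For large $k$, the event $B=\{\vartheta(u)<t\}$ satisfies
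$$P(B)=P\big(s<\sqrt{\log k}\big)^{k-1}\le\tfrac14e^{-k^{1/4}} .$$
Also $P(\vartheta>2t)\le1/k$. Thus $\vartheta\in[t,2t]$ with probability at least $1/2$.

Random sampling from the sphere gives a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ unit vectors with $|\langle v,v'\rangle|\le d^{-1/4}$ for distinct $v,v'$. Given $\vartheta\in[t,2t]$, we have $\langle v,z\rangle\in(\vartheta,\vartheta+1]$ with probability at least $10\varepsilon$. Given this as well, $\langle v',z\rangle\le\vartheta$ with probability at least $1/2$. Therefore $\gamma(f_v\ne f_{v'})>2\varepsilon$, and any classifier has error at most $\varepsilon$ for at most one $v\in\mathcal V$.

**Noise.** Let $m$ be the largest integer with $3^me^{-t^2/4}\le\eta/4$. Then $m=\Omega(\log(1/\varepsilon))$. For $\vartheta\ge t$ and a polynomial $q$ of degree at most $m$, Cauchy–Schwarz and Fact 3 give $\mathbb E|q(s)|\mathbf 1\{s>\vartheta\}\le\frac\eta4\mathbb E|q(s)|$. Hence
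$$\mathbb E|q(s)|\mathbf 1\{s>\vartheta\}\le\tfrac\eta2\,\mathbb E|q(s)|\mathbf 1\{s\le\vartheta\}.$$
Now let the coefficients of $q$ be integrable functions of $u$ that vanish on $B$. The map
$$q\mathbf 1\{s\le\vartheta(u)\}\ \longmapsto\ -(1-\tfrac\eta2)\,\mathbb E\big[q\mathbf 1\{s>\vartheta(u)\}\big]$$
is a well-defined linear functional of norm at most $\eta/2$ on a subspace of $L^1(\{u\notin B,\ s\le\vartheta(u)\})$. By the Hahn–Banach theorem, it is represented on that domain by a function $\psi$ with $|\psi|\le\eta/2$.

Extend $\psi$ by $1-\eta/2$ on $\{u\notin B,\ s>\vartheta(u)\}$ and by zero on $B$. For almost every $u$, the function $\psi(u,\cdot)$ is then orthogonal to all polynomials of degree at most $m$. Writing $\psi_v(x)=\psi(u,\langle v,z\rangle)$ and expanding in Hermite polynomials, we get
$$\|\psi_v\|_2\le1,\qquad|\mathbb E\psi_v\psi_{v'}|\le d^{-(m+1)/4}\quad\text{for distinct }v,v'\in\mathcal V.\tag{5}$$

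Define the distribution $\mathcal D_v$ as follows. On $B$, set $y=f_v(x)$. Elsewhere, set $y=k$ with probability $\eta/2+\psi_v(x)$, and $y=J(u)$ otherwise. This is Massart noise of rate at most $\eta$ for $f_v$. Let $\mathcal D_0$ set $y=k$ with probability $\eta/2$, and $y=J(u)$ otherwise, at every $x$.

**Queries.** For a query $\phi$, put $\Delta(x)=\phi(x,k)-\phi(x,J(u))$. Then $|\Delta|\le2$ and
$$|\mathbb E_{\mathcal D_v}\phi-\mathbb E_{\mathcal D_0}\phi|\le|\mathbb E\psi_v\Delta|+2P(B)\le|\mathbb E\psi_v\Delta|+\tau/2 .$$
Suppose that $N_1$ vectors $v$ satisfy $|\mathbb E\psi_v\Delta|>\tau/2$. Add the corresponding functions $\psi_v$ with the signs of these correlations. Cauchy–Schwarz and (5) give
$$N_1^2\tau^2/4\le4\big(N_1+N_1^2d^{-(m+1)/4}\big).$$
For small $c$ we have $d^{-(m+1)/4}\le\tau^2/32$, so $N_1\le32/\tau^2$.

Let the oracle answer with $\mathbb E_{\mathcal D_0}\phi$ whenever that answer is within the tolerance. Fix the algorithm's random bits and consider its run on these answers. After $q$ queries, this run is the actual one for all but $32q/\tau^2$ of the vectors in $\mathcal V$, and its output is accurate for at most one vector. Success probability $2/3$ for a uniformly random $v$ therefore requires
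$$32q/\tau^2+1\ge\tfrac23|\mathcal V| .$$
Since $1/\tau\le d^{c\log d}$, this forces $q\ge2^{c\sqrt d}$ for small enough $c$. ∎
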